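# The Sample Complexity of Identifying Many Subgroups With Arbitrary Boundaries in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Latent supervised clustering seeks subgroups with different regression coefficients while assuming nothing about the boundaries between them. We determine what this freedom costs when the subgroups are numerous. Suppose that there are at most $K$ subgroups, each of probability at least a constant times $1/K$, whose coefficient vectors are at least a unit apart and have norm at most $K$. The covariates are standard normal in dimension $2\le p\le K$, and the noise is normal with known standard deviation $\sigma\le1$. If membership is independent of the covariates, polynomially many observations suffice. If the boundaries are arbitrary and $\sigma\le K^{-1/2}(\log K)^{-3/4}$, the logarithm of the minimax sample size has exact order
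$$\log K+\min\{(K^{2-1/p}\sigma)^2,\ (K^2\sigma)^{2/3}\},$$
both for recovering the coefficients and for counting the subgroups. A polynomial sample therefore requires a signal-to-noise ratio of $K^{2-1/p}$, up to a logarithmic factor that we identify. For $p=2$, with coefficients of norm $O(\sqrt K)$ and a small enough constant in the probability bound, we also find the exact order when $K/10$ subgroups may be missed. It is $\log K+(K^3\sigma^2)^{1/5}+K\sigma^2$, where the middle term comes from Szemerédi–Trotter incidence geometry.

**KEYWORDS:** Hough transform; Incidence geometry; Latent supervised clustering; Minimax sample size; Mixture of regressions; Subpopulation identification

## 1. Introduction

A treatment that helps one group of patients may do nothing for another, and a study rarely records who belongs to which group. Subgroup analysis tries to recover the groups from the way the outcome responds to the covariates. Each subject supplies one outcome, so information must be pooled across subjects. This is usually done by assuming something about where the groups lie.

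Wei and Kosorok (2013) took the boundary to be a hyperplane, and Shen and He (2015) used a logistic model for membership. Huang and Yao (2012) allowed smooth membership probabilities. Padilla et al. (2020) analyzed nearest-neighbor fusion under geometric regularity of the jumps. Chen et al. (2021) set a more ambitious goal. Building on convex clustering and on Ma and Huang (2017), they proposed latent supervised clustering, which is intended to need no prior knowledge of the boundaries. Their simulations are encouraging with two subgroups, but every method they compared did poorly in their five-subgroup example. This raises a question about the goal itself. How many observations does any method need to identify $K$ subgroups whose boundaries are unrestricted?

Existing theory treats two neighboring problems. For unrestricted membership, Kitamura and Laage (2018) gave conditions for identification, and Vidal et al. (2003) gave an algebraic solution for noiseless data. These results do not determine the sample size needed with noise. For membership independent of the covariates, the dependence on $K$ has been studied closely (Chen, Li, and Song 2020; Diakonikolas and Kane 2020), and a recent preprint gives a polynomial-time algorithm (arXiv:2612.50967). The closest precedent for our type of result is due to Regev and Vijayaraghavan (2017). They showed that separation of order $\sqrt{\log K}$ is the threshold for learning high-dimensional spherical Gaussian mixtures from polynomially many observations.

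We answer the question for Gaussian covariates, Gaussian noise of known variance, separated and polynomially bounded coefficients, and subgroups of probability at least of order $1/K$. There are three contributions.

First, we find the exact order of the logarithm of the minimax sample size over a wide range of noise levels, uniformly in $2\le p\le K$. For fixed $p$, a polynomial sample requires a signal-to-noise ratio of order $K^{2-1/p}/\sqrt{\log K}$, and a polynomial-time algorithm attains this threshold. A constant ratio suffices for independent membership.

Second, we show that the obstacle is not confined to one elusive subgroup. In the plane, with coefficients of norm $O(\sqrt K)$, we find the exact order when $K/10$ subgroups may be missed. The resulting threshold differs from the first by only a factor $(\log K)^2$. The proof uses an incidence bound of Guth, Solomon, and Wang (2019), which we prove without its $\epsilon$-power loss.

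Third, we give a weaker exponential lower bound that applies to every configuration of coefficients.

Section 2 states the model. Section 3 presents the estimators and the main theorems, and Section 4 describes the examples behind the lower bounds. Section 5 discusses limitations. All proofs are in the supplementary materials that follow the discussion.

## 2. Methodology

We observe $(x_i,y_i)$, $i=1,\dots,n$, from the model
$$y_i=x_i^T\beta_i+\varepsilon_i. \tag{1}$$
The triples $(x_i,\beta_i,\varepsilon_i)$ are iid. We assume that $x_i\sim N(0,I_p)$, and that $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $(x_i,\beta_i)$. The subject-specific coefficient $\beta_i$ takes values in an unknown finite set $S\subset\mathbb R^p$.

The membership probabilities $\pi_b(x)=P(\beta_i=b\mid x_i=x)$, $b\in S$, are arbitrary measurable functions. When they are indicators, the subgroups partition the covariate space. We impose two conditions.

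- **(C1)** We have $1\le|S|\le K$, distinct points of $S$ are at distance at least 1, and all points of $S$ have norm at most $D$.
- **(C2)** For every $b\in S$, $E\pi_b(x)\ge\eta/K$.

A set satisfying (C1) is called *admissible*. Since the separation is normalized to one, $1/\sigma$ is the signal-to-noise ratio. Throughout,
$$2\le p\le K,\qquad 4\sqrt K\le D\le K,\qquad 0\le\sigma\le1,$$
and $\eta\in(0,1/4]$ is fixed. Estimators may use $K,D,\eta$ and $\sigma$, but not $|S|$.

An estimate $\hat S$ *finds* $b$ if $\operatorname{dist}(b,\hat S)\le1/4$. For each task below, we consider the least $n$ at which some estimator succeeds with probability at least $2/3$ under every law satisfying (C1) and (C2).

- $n_{\rm all}$: return a set of size $|S|$ that finds every point of $S$.
- $n_{\rm count}$: return $|S|$.
- $n_{\rm most}$: return a set of size at most $K$ that finds all but at most $K/10$ points of $S$.

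Clearly $n_{\rm all}\ge\max(n_{\rm count},n_{\rm most})$. All three are nondecreasing in $\sigma$, because an estimator can add noise.

Positive constants $c,C$ may change from line to line. They depend only on $\eta$, and in Theorem 3.3 also on a constant $B$. The notation $\asymp$ means equality up to such constants. We always take $K$ sufficiently large.

## 3. Algorithms

### 3.1. Kernel Voting

The first estimator lets each observation vote for the coefficients that fit it. It is a form of the Hough transform (see Goldenshluger and Zeevi 2004). Put
$$h=\eta K^{-2+1/p}/250,\qquad \rho=\tfrac14h\sqrt{\eta/K}.$$

**Algorithm 1** (Kernel voting with kernel $\psi$)

1. Form a cubic grid of mesh $\rho/\sqrt p$ in $[-D,D]^p$.
2. At each grid point $b$, compute $\hat T(b)=n^{-1}\sum_i\psi(y_i-x_i^Tb)$.
3. Keep the points with $\hat T(b)\ge\eta/(2K)$.
4. Return a maximal subset of the kept points with mutual distances greater than $1/2$.

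The algorithm uses $nK^{O(p)}$ arithmetic operations and kernel evaluations.

**Theorem 3.1.** Assume (C1) and (C2). In each case below, with probability at least $2/3$, Algorithm 1 returns $|S|$ points and finds all of $S$.

(a) The noise has any law with $P(|\varepsilon|\le h)\ge3/4$ and is independent of $(x,\beta)$. Here $\psi(t)=I(|t|\le2h)$ and $n\ge CpK\log K$.

(b) The noise is normal. Here $n\ge CpK^2e^{\sigma^2/h^2}\log K$ and
$$\psi(t)=\int_{-1}^1(1-|s|)\,e^{\sigma^2s^2/(2h^2)}\cos(st/h)\,ds .$$

(c) The noise is normal and each $\pi_b$ is constant. Here $n\ge CpK^{2+C\sigma^2}\log K$ and $\psi(t)=e^{\omega^2\sigma^2/2}\cos(\omega t)$, with $\omega^2=128\log(4K/\eta)$.

Part (a) says that arbitrary boundaries cost little when the noise is very small, since $pK$ is the number of parameters. Part (b) uses a deconvolution kernel (Stefanski and Carroll 1990). Part (c) is a benchmark, based on the Fourier approach of Chen, Li, and Song (2020).

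### 3.2. Tests Between Candidate Sets

For larger noise we compare whole candidate sets. To detect that a candidate $S'$ has omitted $b$, we use covariate values at which few predictions from $S'$ crowd around $x^Tb$. Write $\log_+=\max(\log,0)$, and measure the crowding by
$$\Gamma_m(x,b,S')=\sum_{b'\in S'}\log_+\frac{R}{|x^T(b'-b)|},\qquad R=4e\sigma\sqrt m. \tag{2}$$

**Lemma 3.1.** Let $\sigma\ge K^{-3}$, let $1\le s\le K$ be an integer, and let $m\ge\log(4K^2/\eta)$. Suppose that
$$P\Big\{\max_{j\le s}\Gamma_m(x,b_j,S')>m\Big\}\le\frac{\eta s}{2K} \tag{3}$$
for every admissible $S'$ and all $b_1,\dots,b_s$ at distance greater than $1/8$ from $S'$. Then an estimator using at most $e^{Cm}$ observations returns an admissible $\hat S$ with the following property. With probability at least $2/3$, each of $S$ and $\hat S$ has fewer than $s$ points farther than $1/4$ from the other.

This reduces estimation to geometry. The next lemma controls crowding around one regression function, in any dimension.

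**Lemma 3.2.** Let $X\subset\mathbb R^p$ have at most $K$ points, with mutual distances at least 1 and norms at least $1/8$. For $r>0$ and $k\ge64Kr\sqrt{\log K}$,
$$P\big(\#\{b\in X:|x^Tb|\le r\}\ge k\big)\le CKr/k^2 .$$

To recover most subgroups, we must control crowding around all regression functions at once. For $b=(b_1,b_2)$, write $L_b(u)=b_1+b_2u$.

**Lemma 3.3.** There is an absolute constant $C_0$ with the following property. Let $D\ge1$, and let $X\subset[-D,D]^2$ have mutual distances at least 1. For $\delta>0$ and $k\ge C_0(1+D\delta)$, the set
$$\Big\{u\in[-1,1]:\ \max_t\#\{b\in X:|L_b(u)-t|\le\delta\}\ge k\Big\}$$
has length at most $C_0D^3\delta/k^3$.

The cubic decay is that of the theorem of Szemerédi and Trotter (1983). For well-spaced thickened lines, Guth, Solomon, and Wang (2019) proved the corresponding bound up to factors $(D/\delta)^\epsilon$. Those factors would obscure our threshold. Our proof avoids them by combining their separation of high and low frequencies with a count of close pairs, an idea used by Solymosi and Vu (2004).

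### 3.3. Optimal Sample Sizes

**Theorem 3.2.** In model (1), let $2\le p\le K$ and $D=K$. If $\sigma\le K^{-1/2}(\log K)^{-3/4}$, then
$$\log n_{\rm all}\asymp\log n_{\rm count}\asymp\log K+\min\big\{(K^{2-1/p}\sigma)^2,\ (K^2\sigma)^{2/3}\big\}. \tag{4}$$
If $K^{-1/3}\le\sigma\le1$, both logarithms have order $K\log K$. Consequently, by monotonicity in $\sigma$, these sample sizes are polynomial in $K$ if and only if
$$\sigma=O\big\{K^{-2}\,(K^{1/p}+\log K)\sqrt{\log K}\big\}.$$

**Theorem 3.3.** There is an absolute constant $\eta_0>0$ with the following property. In model (1), let $p=2$, $\eta\le\eta_0$, and $D=B\sqrt K$ for a fixed $B\ge4$. For all $0\le\sigma\le1$,
$$\log n_{\rm most}\asymp\log K+(K^3\sigma^2)^{1/5}+K\sigma^2. \tag{5}$$
In particular, $n_{\rm most}$ is polynomial in $K$ if and only if $\sigma=O\{K^{-3/2}(\log K)^{5/2}\}$.

*Remark 1.* Both theorems remain true when membership must be a deterministic function of the covariates. This is proved in Section C.1.

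*Remark 2.* For fixed $p$, Theorem 3.1(b) attains the threshold of Theorem 3.2 in polynomial time. For fixed $p$ and fixed $\sigma>0$, the number of subgroups that $n$ subjects can be guaranteed to resolve has order $\log n/\log\log n$. With independent membership it is at least a power of $n$.

## 4. Lower Bound Analysis

The lower bounds use one mechanism. Where many regression functions nearly agree, two different mixtures of them give almost the same outcome distribution. An unrestricted boundary can place a subgroup entirely at such covariate values. The following moment-matching fact is standard (see, e.g., Wu and Yang 2020).

**Lemma 4.1.** Let $m\ge1$, and let $t_0<\dots<t_m$ satisfy $t_m-t_0\le\lambda\sigma\sqrt m$ with $\lambda\le1/2$. Define weights
$$\nu_s\propto\prod_{l\ne s}|t_s-t_l|^{-1},\qquad\sum_s\nu_s=2 .$$
Then $\sum_{s\text{ even}}\nu_sN(t_s,\sigma^2)$ and $\sum_{s\text{ odd}}\nu_sN(t_s,\sigma^2)$ are probability distributions at total variation distance at most $2\lambda^m$.

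The weights are unchanged by an affine change of the nodes. A first consequence needs no special arrangement of coefficients.

**Theorem 4.1.** Let $S$ be any admissible set of $K$ points, and put $D_S=\max_{b\in S}\|b\|$. For some $b_0\in S$, there are two laws satisfying (C2), with coefficient sets $S$ and $S\setminus\{b_0\}$, whose distributions of $(x,y)$ are at total variation distance at most
$$4\exp\big[-c\min\{K,(K\sigma/D_S)^2\}\big].$$

The sharp bounds come from the following arrangements.

**Example 1.** *One subgroup hidden by rays.* Take coefficients $sv_g+\gamma w_g$, $s=N,\dots,2N$, where $v_g\perp w_g$ are unit vectors and $\gamma$ is small. When $x$ is nearly orthogonal to $v_g$, the predictions on ray $g$ can form a fine arithmetic progression around zero. These regions conceal an additional subgroup with coefficient 0. This gives (4).

**Example 2.** *Most subgroups hidden in a tilted grid.* Take
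$$\beta(i,j)=\frac{2(i,j)}{1+\zeta j},\qquad1\le i,j\le W,\qquad W=\lfloor\sqrt{1.6K}\rfloor. \tag{6}$$
For $\zeta=0$, the lines $L_{\beta(i,j)}$ form the classical extremal example for the Szemerédi–Trotter theorem. Their multiple crossings, however, occur at few values of $u$. A small $\zeta>0$ shears the plane and spreads the crossings out. This gives the middle term of (5).

**Example 3.** *Most subgroups hidden in a plain grid.* Take $\zeta=0$ in (6). For a constant fraction of directions, the predictions interlace at spacing of order $K^{-1/2}$. This gives the last term of (5).

## 5. Discussion

Leaving the boundaries unrestricted raises the signal-to-noise ratio needed for a polynomial sample from at most a constant to nearly $K^{2-1/p}$. The lower bounds apply to every procedure, including adaptive fusion with any weights. The difficult partitions are highly fragmented, so the results are compatible with good performance on simple boundaries. They show that such performance, with many subgroups and moderate noise, must rest on some regularity of membership.

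Several limitations remain. The sharp results use a Gaussian design without an intercept and a known normal noise law. The estimator of Lemma 3.1 is not computationally efficient. Theorem 3.2 does not give the exact order between its two ranges of $\sigma$, although monotonicity determines it there up to powers of $\log K$. The exact order of $\log n_{\rm most}$ for $p\ge3$ is left open.

## Supplementary Materials

### A. Proof of Theorem 3.1

Call $b$ *near* if it is within $\rho$ of some $\beta\in S$, and *far* if $\operatorname{dist}(b,S)>1/8$. For a far point, let $d_j$ be the distance to the $j$th nearest point of $S$. Comparing volumes of disjoint balls gives $j^{1/p}\le2d_j+1\le10d_j$. Hence
$$\sum_{\beta\in S}\|\beta-b\|^{-1}\le20K^{1-1/p}. \tag{7}$$
Let $T(b)=E\hat T(b)$. We show that $T(b)\ge0.7\eta/K$ at near points and $T(b)\le\eta/(4K)$ at far points.

(a) At a near point, $P\{|x^T(\beta-b)|>h\}\le\rho^2/h^2=\eta/(16K)$. Thus $T(b)\ge\frac34\cdot\frac{15}{16}\eta/K$. At a far point, (7) gives
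$$T(b)\le\sum_{\beta\in S}P\{|x^T(\beta-b)+\varepsilon|\le2h\}\le\sum_{\beta\in S}\frac{4h}{\sqrt{2\pi}\,\|\beta-b\|}\le\frac{\eta}{4K}.$$

(b) We have $E\psi(t+\varepsilon)=F(t)$, where $F(t)=\{\sin(t/2h)/(t/2h)\}^2$. This function satisfies $F\ge\max(0,1-t^2/h^2)$ and $\int F=2\pi h$. At a near point, $T(b)\ge\eta/K-\rho^2/h^2$. At a far point, $T(b)\le\sqrt{2\pi}\,h\sum_\beta\|\beta-b\|^{-1}\le\eta/(4K)$.

(c) Here $T(b)=\sum_\beta\pi_\beta\exp(-\omega^2\|\beta-b\|^2/2)$. Both bounds follow from $e^{-\omega^2/128}=\eta/(4K)$ and $\omega\rho=o(1)$.

The grid has $K^{O(p)}$ points. Apply Chernoff's inequality in (a). Apply Hoeffding's inequality in (b) and (c), where $|\psi|$ is at most $e^{\sigma^2/(2h^2)}$ and $(4K/\eta)^{64\sigma^2}$, respectively. With the stated probability, all near grid points are kept and no far point is kept. Step 4 then selects exactly one point for each element of $S$. ∎

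### B. Upper Bounds

#### B.1. Proof of Lemma 3.1

*Step 1: a test function.* Fix $x,b,S'$ with $\Gamma_m(x,b,S')\le m$, and let $t_j$ list the numbers $x^T(b'-b)$, $b'\in S'$. The set $J=\{j:|t_j|\le R/e\}$ has at most $m$ elements. For complex $z$, define
$$F(z)=e^{-z^2/(4\sigma^2)}\prod_{j\in J}(1-z/t_j)^2 .$$
This is a localized version of the product used by Vidal et al. (2003). Since $|1-z/t_j|\le(R/|t_j|)e^{|z|/R}$,
$$\prod_{j\in J}|1-z/t_j|^2\le\exp\{2m+\sqrt m\,|z|/(4\sigma)\}. \tag{8}$$
We have $F\ge0$ on the real line and $F(0)=1$. Also $F(t_j)\le e^{-m}$ for every $j$. Indeed, $F(t_j)=0$ for $j\in J$, and otherwise $|t_j|>4\sigma\sqrt m$ and (8) applies.

Let $Z,Z'$ be independent standard normal variables, and put $\psi(t)=EF(t+\mathrm i\sigma Z)$. This is real by symmetry, and (8) gives $|\psi|\le3e^{3m}$. The variable $Z'+\mathrm iZ$ is rotation invariant, so the mean value property of entire functions gives
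$$E\psi(t+\sigma Z')=F(t).$$
Absolute integrability follows from (8). Define $\Psi_b(x,y)=\psi(y-x^Tb)$ when $\Gamma_m(x,b,S')\le m$, and $\Psi_b(x,y)=0$ otherwise.

*Step 2: separating two candidates.* Suppose that $S$ has $s$ points $b_1,\dots,b_s$ farther than $1/8$ from $S'$. Put $\Psi=\sum_j\Psi_{b_j}$, $V=3Ke^{3m}$ and $\tau=\eta/(4K)$. Then $|\Psi|\le V$. Under any law with coefficient set $S'$, we have $E\Psi\le Ke^{-m}\le\tau$. Under any law with coefficient set $S$, nonnegativity of $F$, (C2) and (3) give
$$E\Psi\ge\eta s/K-\eta s/(2K)\ge2\tau .$$

*Step 3: a tournament.* We pass from tests to an estimator in the manner of Le Cam (1973). Put $\epsilon=\sigma\tau/(16V\sqrt p)\le1/8$. Choose a family $\mathcal N$ of at most $K(3D/\epsilon)^{Kp}$ admissible sets such that every admissible set can be matched bijectively, within $\epsilon$, to a member of $\mathcal N$.

For each ordered pair in $\mathcal N$ to which Step 2 applies, the first set wins if the sample mean of $\Psi$ exceeds $3\tau/2$. Otherwise the second wins. Return any set that never loses.

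Let $S_0\in\mathcal N$ match the true set. Replace the true coefficients by their matches and keep the membership probabilities. This changes the law of $(x,y)$ by at most $\epsilon\sqrt p/\sigma$ in total variation, so it changes each $E\Psi$ by at most $\tau/8$. By Hoeffding's inequality, $C(V/\tau)^2\log(2|\mathcal N|)\le e^{Cm}$ observations put all sample means within $\tau/4$ of their expectations with probability at least $2/3$.

On that event $S_0$ never loses. It was therefore not compared with the output, in either order. Since $1/8+\epsilon\le1/4$, the conclusion follows. ∎

#### B.2. Proof of Lemma 3.2

Put $s_0=8\sqrt{\log K}$. We may assume $s_0<1/r$, since otherwise $k>K$. Let $\Phi(s)=\sum_{b\in X}e^{\mathrm isx^Tb}$. The function $2\int_{-1}^1(1-|s|)e^{\mathrm ist}ds$ dominates $I(|t|\le1)$. Therefore
$$\#\{b\in X:|x^Tb|\le r\}\le4rs_0K+4r|Y|,\qquad Y=\int_{s_0}^{1/r}(1-rs)\Phi(s)\,ds .$$
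The first term is at most $k/2$. The Gaussian characteristic function and symmetry give
$$E|Y|^2\le2\int_{s_0}^{1/r}\sum_{b\in X}\Big\{\sum_{b'\in X}\int_0^te^{-\|sb-tb'\|^2/2}\,ds\Big\}dt .$$

We show that the expression in braces is at most $C$. The points $b'$ within $1/4$ of the segment $[0,b]$ have projections on its line that are at least $\sqrt3/2$ apart. There are thus at most $2+2\|b\|\le18\|b\|$ of them, and each contributes at most $\sqrt{2\pi}/\|b\|$. The remaining points together contribute at most $Kte^{-t^2/32}\le C$, because $t\ge s_0$.

Hence $E|Y|^2\le CK/r$. Markov's inequality gives $P(4r|Y|\ge k/2)\le CKr/k^2$. ∎

#### B.3. Proof of Lemma 3.3

All constants in this proof are absolute. Put
$$f_\delta(u,t)=\#\{b\in X:|L_b(u)-t|\le\delta\},\qquad g_\delta=f_\delta-\tfrac12f_{2\delta}.$$
Then $g_\delta=\sum_b\phi\{(L_b(u)-t)/\delta\}$, where $\phi=I_{[-1,1]}-\frac12I_{[-2,2]}$. The function $\phi$ is even, has integral zero, and satisfies $|\phi|\le1/2$.

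Assume first that $\delta\le1/100$. Suppose that two points at distance $d\ge1$ have lines within $4\delta$ of each other somewhere in $[-2,2]$. Then $d\le3|b_2-b_2'|+4\delta$, so
$$|b_2-b_2'|\ge d/4. \tag{9}$$
Their *contact interval* $\{u:|L_b(u)-L_{b'}(u)|\le4\delta\}$ thus has length at most $32\delta/d$. By (9), we also have $f_{2\delta}\le9D$ for $|u|\le2$.

*Step 1: one scale.* We claim that, for $k\ge2$,
$$\operatorname{area}\{(u,t):|u|\le1,\ |g_\delta(u,t)|\ge k\}\le CD^3\delta^2/k^3. \tag{10}$$
We may assume $k\le8D$. Put $\ell=8D/k\ge1$ and $\alpha=\delta/\ell$. Cover $[-1,1]$ by consecutive intervals $I$ of length $\alpha$, with centers $u_I$.

Let $X_I$ consist of the points $b$ that have a *partner*, meaning a point $b'\ne b$ with $|b_2-b_2'|\le\ell$ whose contact interval with $b$ meets $I$. Let $g_I$ be the part of $g_\delta$ that comes from $X_I$. For $u\in I$, the other points contributing to $g_\delta(u,t)$ have slopes more than $\ell$ apart. They number at most $2D/\ell+1\le k$. Hence $|g_\delta|\ge k$ implies $|g_I|\ge k/2$.

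Fix a smooth $\chi\ge0$ that is supported in $[-1,1]$ and equals 1 on $[-1/2,1/2]$. Put $\chi_I(u)=\chi\{(u-u_I)/\alpha\}$ and $H=\phi*\phi$. Then
$$\mathcal E:=\sum_I\iint\chi_Ig_I^2\,dt\,du=\delta\sum_I\sum_{b,b'\in X_I}\int\chi_I(u)\,H\Big(\frac{L_b(u)-L_{b'}(u)}{\delta}\Big)du .$$
The function $H$ is bounded and even, is supported in $[-4,4]$, and has integral zero.

Consider a pair $b\ne b'$ at distance $d$. The absolute values of its integrals sum over $I$ to at most $C\delta/d$. If $d\ge\ell$, its contact interval meets the supports of only $O(1)$ functions $\chi_I$. Expand each of these about the center of the contact interval. The constant and linear terms integrate to zero against $H$, and $|\chi_I''|\le C\alpha^{-2}$. The bound therefore improves to $C(\delta/d)(\ell/d)^2$.

The integrals with $b=b'$ total at most $C\alpha\sum_I|X_I|$. By (9), a partner of $b$ lies at distance $d\le4\ell$. It places $b$ in at most $C\ell/d$ of the sets $X_I$, so it accounts for at most $C\delta/d$ of this total.

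A disc of radius $r\ge1$ contains at most $Cr^2$ points of $X$. Summing over dyadic annuli gives
$$\mathcal E\le C\delta^2\sum_{b\ne b'}\frac1{\|b-b'\|}\min\Big(1,\frac{\ell^2}{\|b-b'\|^2}\Big)\le C\delta^2|X|\,\ell\le\frac{C\delta^2D^3}{k}.$$
The area in (10) is at most $4\mathcal E/k^2$, which proves the claim.

*Step 2: summing scales.* Let $J$ be the least integer with $2^J\delta>1/100$. Then
$$f_\delta=\sum_{j=0}^{J-1}2^{-j}g_{2^j\delta}+2^{-J}f_{2^J\delta}.$$
For $|u|\le1$, the last term is at most $900D\delta\le k/2$. Thus $f_\delta\ge k$ forces $|g_{2^j\delta}|\ge c\,2^{0.9j}k$ for some $j$. These levels are at least 2 when $C_0$ is large. Since $\sum_j4^j2^{-2.7j}$ converges, (10) gives
$$\operatorname{area}\{|u|\le1,\ f_\delta\ge k\}\le CD^3\delta^2/k^3 .$$
If $\delta>1/100$, covering a window by shorter ones gives $f_\delta\le CD\delta<k$, so the same bound holds.

Finally, if $f_\delta(u,t)\ge k$ for some $t$, then $f_{2\delta}(u,\cdot)\ge k$ on an interval of length $2\delta$. Apply the area bound at $2\delta$, enlarging $C_0$, and divide by $2\delta$. ∎

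#### B.4. Upper Bounds in Theorems 3.2 and 3.3

By adding noise, we may assume $\sigma\ge K^{-3}$. Let $N_b(r)=\#\{b'\in S':|x^T(b'-b)|\le r\}$ and $r_i=Re^{-i}$. By (2),
$$\Gamma_m(x,b,S')\le\sum_{i\ge0}N_b(r_i). \tag{11}$$
We use $\sum_{i\ge0}e^{-i/4}<5$. Below, $C_1$ is a sufficiently large constant.

*Theorem 3.2.* Theorem 3.1(b) gives the first term of the minimum in (4). For the second, take $m=C_1\{\log K+(K^2\sigma)^{2/3}\}$ and $k_i=me^{-i/4}/5$. The restriction on $\sigma$ says that $K^2\sigma^2\log K\le(K^2\sigma)^{2/3}$. Hence $k_i\ge64Kr_i\sqrt{\log K}$. Apply Lemma 3.2 to $X=S'-b$ and use (11) to obtain
$$P(\Gamma_m>m)\le\sum_i\frac{CKr_i}{k_i^2}\le\frac{CK\sigma}{m^{3/2}}\le\frac\eta{2K}.$$
Lemma 3.1 with $s=1$ now applies. Two admissible sets at Hausdorff distance at most $1/4$ have equal size, so $\log n_{\rm all}\le Cm$.

For any $\sigma\le1$, all the numbers $|x^T(b'-b)|$ exceed $\eta/(16K^2)$ with probability at least $1-\eta/(2K)$. On that event, $\Gamma_m\le K\log(CK^2\sqrt m)\le m$ for $m=C_1K\log K$. This gives the upper bound in the second range.

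*Theorem 3.3.* Take $s=\lceil K/10\rceil$, and let $m$ be $C_1$ times the right side of (5). It suffices to bound the probability in (3) by $\eta/20$.

Put $\kappa=\sqrt\eta/10$. We discard the event $\max(|x_1|,|x_2|)<\kappa$, which has probability at most $\eta/100$. We also discard the event that $|x^T(b'-b_j)|\le K^{-3}$ for some $j$ and some $b'\in S'$, which has probability $O(1/K)$. Only the first $C\log K+\log m$ terms of (11) can then be nonzero.

For these indices put $k_i=C_0+me^{-i/4}/10$. Their sum is at most $m$. Since $m\ge C_1K\sigma^2$, we also have $k_i\ge C_0(1+Dr_i/\kappa)$.

When $|x_1|\ge|x_2|$, write $x^Tb=x_1L_b(u)$ with $u=x_2/x_1\in[-1,1]$. The density of $u$ is bounded. The other case is symmetric. Apply Lemma 3.3 to $X=S'$ with $\delta=r_i/\kappa$. Outside the discarded events, the probability that $N_{b_j}(r_i)\ge k_i$ for some $i$ and $j$ is at most
$$\sum_i\frac{CD^3r_i}{k_i^3}\le\frac{CK^{3/2}\sigma}{m^{5/2}}\le\frac\eta{100}.$$
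This proves (3), and Lemma 3.1 gives $\log n_{\rm most}\le Cm$. ∎

### C. Lower Bounds

#### C.1. Preliminaries

*Proof of Lemma 4.1.* Up to a common factor, $(-1)^s\nu_s$ are the weights of the $m$th divided difference. The even and odd parts therefore have equal moments of orders $0,\dots,m-1$. In particular, each has mass one.

Center the nodes, so that $|t_s|/\sigma\le\lambda\sqrt m/2$. For the standard normal density $\varphi$ and the Hermite polynomials $H_j$, we have $\varphi(y-t)=\varphi(y)\sum_jt^jH_j(y)/j!$ and $\int|H_j|\varphi\le\sqrt{j!}$. Since $j!\ge(j/e)^j$, the total variation distance is at most
$$\sum_{j\ge m}\frac{(\lambda\sqrt m/2)^j}{\sqrt{j!}}\le\sum_{j\ge m}\lambda^j\le2\lambda^m .\qquad∎$$

*Two-point bound.* Suppose that no output succeeds under both of two laws at total variation distance $v$. Then $n\ge1/(3v)$ observations are necessary.

*The term $\log K$.* A second subgroup of probability $1/K$ can be added to a one-group model at total variation cost at most $1/K$. Hence $n_{\rm count}\ge K/3$.

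For $n_{\rm most}$, split $2K$ unit-separated points of norm at most $4\sqrt K$ into pairs. Choose one point from each pair at random, and use equal constant membership probabilities. Even if the $\beta_i$ are revealed, $n\le K/10$ observations leave at least $0.9K$ pairs unseen. An output of size at most $K$ finds at most $K/2$ unseen true points in expectation, whereas success requires at least $0.8K$. The success probability is at most $5/8$, so $n_{\rm most}>K/10$.

These bounds also cover the cases below in which an integer part equals zero.

*Proof of Remark 1.* Every law used in our lower bounds satisfies (C2) strictly. Fix such a law and a sample size $n$. Divide $\mathbb R^p$ into $J$ cells of equal Gaussian probability, and attach an independent uniform variable to each cell. Assign to $x$ the corresponding quantile of the distribution $\pi_\cdot(x)$. Given the uniform variables, membership is deterministic.

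Each subgroup probability has its original mean and variance at most $1/J$. Thus (C2) holds with probability tending to one as $J\to\infty$. The averaged law of the sample is within $n^2/J$ of the original law, because the two agree when the observations occupy distinct cells. An estimator that succeeds with probability $2/3$ for all deterministic memberships therefore does so for the original law. ∎

#### C.2. Proof of Theorem 4.1

Let $m=\lfloor c\min\{K,(K\sigma/D_S)^2\}\rfloor$. We may assume $m\ge1$. With probability at least $1/2$, we have $K^{-1}\sum_b(x^Tb)^2\le2D_S^2$. At least $K/2$ predictions then lie in $[-2D_S,2D_S]$, and they are almost surely distinct. Some $m+1$ consecutive ones span at most $CmD_S/K\le\sigma\sqrt m/2$.

Give the first such run the weights $\nu_b(x)$ of Lemma 4.1. Set all other weights to zero, and set all weights to zero off the event just described. Since $E\sum_b\nu_b(x)\ge1$, some $b_0$ has $E\nu_{b_0}(x)\ge1/K$.

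Of the two mixtures in Lemma 4.1, let the second be one that omits $b_0$. On the event above, with probability $1/2$, the first law uses the first mixture and the second law uses the second. In all other cases, both laws choose uniformly from $S\setminus\{b_0\}$. Every subgroup has probability at least $1/(2K)$, and the two laws are within $2^{1-m}$. ∎

#### C.3. Example 1 and the Lower Bound in Theorem 3.2

*The coefficients.* Let $A$ be a large absolute constant, and let $c_1>0$ be small in terms of $A$. For an integer $1\le M\le c_1K/10$, put
$$N=\max(\lceil6K^{1/p}\rceil,10M),\qquad G=\Big\lfloor\frac{K-1}{N+1}\Big\rfloor,\qquad\gamma=\frac{AN^2}{K^2}.$$
Then $N\le c_1K$, $G\asymp K/N$ and $\gamma\le1$.

The ball of radius $1/2$ in $\mathbb R^{p-1}$ contains at least $(N/6)^{p-1}\ge G$ points $z_g$ with mutual distances at least $3/N$. Put $v_g=(\sqrt{1-\|z_g\|^2},z_g)$, and choose unit vectors $w_g\perp v_g$. Define
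$$S_0=\{sv_g+\gamma w_g:\ g\le G,\ s=N,\dots,2N\},\qquad S_1=S_0\cup\{0\}.$$
Points on different rays are at distance at least $3-2\gamma\ge1$. Both sets are admissible with $D=K$.

*The hiding region.* Put $s_g^*=-\gamma x^Tw_g/x^Tv_g$, and let
$$E_g=\{1\le x^Tw_g\le2,\ \ 1.4N\le s_g^*\le1.6N\}.$$
Then $P(E_g)\asymp\gamma/N$, and $|x^Tv_g|\le2\gamma/N$ on $E_g$. The sine of the angle between two of the directions is at least $c/N$, so $P(E_g\cap E_{g'})\le C\gamma^2/N$. Since $G\gamma\le Ac_1$ is small, Bonferroni's inequality gives
$$P\Big(\bigcup_gE_g\Big)\asymp G\gamma/N\asymp A/K,$$
with constants independent of $A$.

*The weights.* For $x$ in the union, use the first $g$ with $x\in E_g$. The predictions on this ray are $(s-s_g^*)x^Tv_g$. Let $s_0$ be the integer nearest to $s_g^*$. Use the points $s=s_0+2j$ with $|j|\le M$, the point $s=s_0+1$, and the coefficient 0. Up to an affine map, their predictions are
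$$-M,\dots,M,\qquad\tfrac12,\qquad\theta=(s_g^*-s_0)/2,$$
where $0<|\theta|\le1/4$ almost surely.

Multiply the unnormalized weights of Lemma 4.1 by $(M!)^2$. The weight of $\theta$ is then at least $1/|\theta|\ge4$, and that of the node 0 is $2/|\theta|$. The weight of $1/2$ is at most $4\pi$, by Wallis's product. The weight of an integer $j\ne0$ is at most $8/(3j^2)$, because $(M+j)!\,(M-j)!\ge(M!)^2$. After normalization, $\nu_\theta\ge1/5$.

*The two laws.* On the union, the law with set $S_1$ uses the mixture containing the coefficient 0, and the law with set $S_0$ uses the other mixture. Elsewhere, both choose uniformly from $S_0$. For large $A$ and then large $K$, both satisfy (C2) strictly.

The $2M+3$ predictions span at most $8M\gamma/N$. By Lemma 4.1, the laws are within $2\lambda^{2M+2}$, provided that
$$\lambda:=\frac{C\sqrt M\,N}{K^2\sigma}\le\frac12 .$$
In the first range of Theorem 3.2, this holds for
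$$M=\big\lfloor c\min\{(K^{2-1/p}\sigma)^2,(K^2\sigma)^{2/3}\}\big\rfloor .$$
In the second range, take $M=\lfloor c_1K/10\rfloor$, so that $\lambda\le CK^{-1/6}$. Since $|S_0|\ne|S_1|$, the two-point bound gives both lower bounds for $n_{\rm count}$, and hence for $n_{\rm all}$. ∎

#### C.4. Examples 2 and 3 and the Lower Bound in Theorem 3.3

*The coefficients.* Use (6) on $\mathcal Z=\{1,\dots,W\}^2$, with $0\le\zeta W\le1/12$. On $[0,W]^2$, the map $\beta/2$ differs from the identity by a map with Lipschitz constant at most $1/4$. The coefficients are therefore unit separated, and their norms are at most $4\sqrt K$.

Color $(i,j)$ by the parity of $i$. Call it *interior* if both coordinates lie in $(W/50,49W/50)$, and *border* otherwise. There are between $1.47K$ and $1.48K$ interior points, asymptotically half of each color, and fewer than $0.13K$ border points.

For $e=0,1$, let $S_e$ contain the coefficients of all border points and of the interior points of color $e$. Both sets are admissible. An output that succeeds for both would find at least $1.27K$ unit-separated points, which is impossible for a set of size at most $K$.

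*Blocks.* A *block* is a list $z_0,\dots,z_m\in\mathcal Z$ of alternating colors, together with an interval $I\subset[-2,2]$. For $u\in I$, the values $L_{\beta(z_s)}(u)$ must increase strictly in $s$ and span at most $\sigma\sqrt m/2$. Lemma 4.1 assigns weights $\nu_z(u)$ to the points of the block. We will construct families of blocks in which each $u$ lies in at most $T$ of the intervals, and
$$\frac1T\sum_{\text{blocks containing }z}\ \int_I\nu_z(u)\,du\ge\frac cK\qquad\text{for every interior }z, \tag{12}$$
with $c$ absolute.

Given such a family, define a law $P_e$ as follows. If $|x_1|\le1$, put $u=x_2/x_1$ and select each block with $u\in I$ with probability $1/(2T)$. Draw a point of color $e$ from the selected block, using its weights. If no block is selected, or if $|x_1|>1$, draw a uniform border point.

On the event $|x_1|\le1$, the variable $u$ has a subprobability density bounded below on $[-2,2]$. By (12), both laws satisfy (C2) strictly when $\eta\le\eta_0$. Since $x^Tb=x_1L_b(u)$, Lemma 4.1 puts them within $2^{1-m}$. Hence $n_{\rm most}\ge2^m/6$.

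Both constructions use the set $\mathcal F_Q$ of reduced fractions $a/q$ with $a$ odd, $1\le a\le q$ and $Q\le q\le2Q$. The usual count of coprime pairs gives $|\mathcal F_Q|\ge cQ^2$ for integers $Q\ge1$. Distinct fractions differ by at least $1/(4Q^2)$. Within each block below, coordinates differ by at most $W/100$. Every translate of a block through an interior point therefore stays in $\mathcal Z$.

*Example 2.* The last term of (5) dominates the middle term when $K\sigma^2\ge\sqrt K$. We may thus assume $K\sigma^2\le\sqrt K$. Take
$$m=\lfloor c(K^3\sigma^2)^{1/5}\rfloor\le\frac W{200},\qquad Q=\Big\lfloor\frac W{200m}\Big\rfloor,\qquad\zeta=\frac1{12Q^2W}.$$
For each $a/q\in\mathcal F_Q$, use all lists $z_s=(i_s,j_s)=z_0+s(-a,q)$ contained in $\mathcal Z$. The colors alternate because $a$ is odd. The integer $k=qi_s+aj_s$ does not depend on $s$. With $u_0=(a+\zeta k)/q$, direct substitution gives
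$$L_{\beta(z_s)}(u)=\frac{2k}q+2(u-u_0)\frac{j_s}{1+\zeta j_s}.$$
Take $I=(u_0,u_0+\zeta/q)$. On $I$, the values increase in $s$ and span at most
$$2\zeta m\le Cm^3K^{-3/2}\le\sigma\sqrt m/2 .$$

Since $0<k\le2qW$, we have $I\subset(a/q,\ a/q+1/(4Q^2))$. Different pairs $(a/q,k)$ thus give disjoint intervals. Each pair arises from at most $W/q+1$ lists, so we may take $T=2W/Q$.

The weights in a block are proportional to $\binom ms(1+\zeta j_s)^{m-1}$. Fix a fraction and an interior point $z=(i,j)$. The sequence $\mu_r=\{1+\zeta(j+rq)\}^{m-1}$, $|r|\le m$, is log-concave. Hence $\mu_r\le\mu_0\xi^r$ for some $\xi>0$. In the block where $z$ has position $s$, its weight is
$$\frac{2\binom ms\mu_0}{\sum_l\binom ml\mu_{l-s}}\ge\frac{2\binom ms\xi^s}{(1+\xi)^m}.$$
These $m+1$ blocks share one interval, and the weights of $z$ in them sum to at least 2. The left side of (12) is therefore at least $cQ^2(\zeta/Q)/T\ge c/K$.

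*Example 3.* Take $\zeta=0$, $Q=\lfloor W/1000\rfloor$ and $m=\lfloor cK\sigma^2\rfloor\le QW/1000$. For each $a/q\in\mathcal F_Q$ and $0\le s\le m$, choose an integer vector $d_s=(i_s,j_s)$ with
$$qi_s+aj_s=s,\qquad0\le j_s<2q,\qquad i_s\equiv s\pmod2 .$$
This is possible because the two solutions in the stated range differ by $(-a,q)$, and $a$ is odd. Both coordinates of $d_s$ are at most $W/250$ in absolute value.

Use all translates $z+d_0,\dots,z+d_m$ contained in $\mathcal Z$, with $I=(a/q,\ a/q+1/(8Q^2))$. For $u\in I$,
$$L_{\beta(z+d_s)}(u)=L_{2z}(u)+2\{s/q+j_s(u-a/q)\},\qquad0\le j_s(u-a/q)<1/q .$$
These values increase in $s$ and span at most $2(m+1)/q\le Cm/\sqrt K\le\sigma\sqrt m/2$.

Different fractions have disjoint intervals, so we may take $T=W^2$. The weights do not depend on the translate, and an interior point occupies each position exactly once. Its weights therefore sum to 2 for each $u\in I$. The left side of (12) is at least $cQ^2Q^{-2}/W^2\ge c/K$.

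The two examples and Section C.1 give the three terms of (5). ∎
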